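# The Exact Zero-Field Mixing Threshold for the Glauber Dynamics on $p$-Spin Ising Models with Bounded Row Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samanta, Mukherjee and Zhang showed that the Glauber dynamics for the zero-field $p$-spin Curie–Weiss model on $N$ sites mixes in time $\Theta(N\log N)$ below an inverse temperature $\beta_p'$, where $p\beta_p'\to\infty$ as $p\to\infty$. We determine how far this result extends to symmetric interaction tensors whose absolute row sums are at most $1$, the Curie–Weiss value. At zero field the threshold is exactly $1/p$, for every $p\ge2$. We construct a nonnegative tensor with unit row sums whose mixing time is $e^{\Omega(N)}$ for $\beta>1/p$ and $\Omega(N^{3/2})$ at $\beta=1/p$. Conversely, for $\beta<1/p$ every tensor in the class, with any signs, mixes in time $\Theta(N\log N)$. This remains true in a field $h$ if $p\beta+\min\{|h|,1/2\}<1$. The main step is a sharp covariance bound for many-body interactions of any order. It also shows that the Gibbs measure is unique whenever $\sup_i\sum_{S\ni i}|J_S|<1$, with fields included in the sum, which replaces the constant $\pi/4$ of Holley and Stroock by the optimal one.

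## 1. Introduction

Binary data on networks often depend on groups of sites rather than on pairs. A standard model for such dependence is the $p$-spin Ising model on $\mathcal C_N:=\{-1,1\}^N$,

$$
\mathbb P_{\beta,h,\boldsymbol J,p}(x)\ \propto\ \exp\Big\{\beta\sum_{1\le i_1,\dots,i_p\le N}J_{i_1\dots i_p}x_{i_1}\cdots x_{i_p}+h\sum_{i=1}^Nx_i\Big\},\tag{1.1}
$$

where $\boldsymbol J$ is a real symmetric tensor, $\beta>0$ and $h\in\mathbb R$. It is usually simulated by the heat-bath Glauber dynamics $X^t$, which at each step picks a uniformly random site and redraws its spin from the conditional law given all other spins. The mixing time $t_{\rm mix}(\epsilon)$ is the first $t$ at which the law of $X^t$ is within total variation distance $\epsilon$ of (1.1) from every starting point.

The Curie–Weiss model is the case $J_{i_1\dots i_p}=N^{1-p}$. For $p=2$ and $h=0$, its mixing time has order $N\log N$ for $\beta<1/2$, has order $N^{3/2}$ at $\beta=1/2$, and is exponential for $\beta>1/2$ (see Levin, Luczak and Peres, 2010). Samanta, Mukherjee and Zhang (2024) found the phase diagram for $p\ge3$. At $h=0$ they obtain order $N\log N$ for $\beta<\beta_p'$, where

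$$
p\beta_p'=\inf_{0<x<1}\frac{\tanh^{-1}(x)}{x^{p-1}} .
$$

This number is about $1.72$ for $p=3$ and $2.02$ for $p=4$, and it tends to infinity with $p$.

We ask how much of this fast phase survives when the total interaction at each site is kept but its distribution is arbitrary. Call a symmetric tensor *admissible* if

$$
\max_{i}\sum_{i_2,\dots,i_p}|J_{i\,i_2\dots i_p}|\le1 .
$$

The Curie–Weiss tensor is admissible, with equality in every row.

Earlier work is best described in terms of the Hamiltonian. Every function $F$ on $\{-1,1\}^V$, with $V$ finite, has a unique multilinear form $F(x)=\sum_{S\subseteq V}\hat F(S)x^S$, where $x^S:=\prod_{i\in S}x_i$. Put

$$
\|F\|_i:=\sum_{S\ni i}|\hat F(S)|,\qquad \|F\|:=\max_i\|F\|_i,\qquad \mu_F(x)\propto e^{F(x)}.
$$

For admissible $\boldsymbol J$, the tuples containing a given site have total absolute weight at most $p$. Hence the interaction term in (1.1) has norm at most $p\beta$.

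The usual form of the condition of Dobrushin (1968) gives fast mixing when $p(p-1)\beta<1$. Holley and Stroock (1976) removed the dependence on the order: their Fourier argument for the heat-bath dynamics gives ergodicity, and hence uniqueness of the Gibbs measure, when $\|F\|<\pi/4$. Barvinok (2017) excluded complex zeros of the partition function in degree $p$ when $\|F\|=O(p^{-1/2})$. Barvinok and Barvinok (2021) reached the optimal constant $1$, with arbitrary real fields, for zero-freeness near real Hamiltonians of degree two and three. They explain why their argument stops at degree four.

Spectral conditions for fast mixing were given by Anari et al. (2024) and, for quartic tensors, by Mikulincer and Piana (2024). These also cover spin glasses, but their constants are not sharp. General lower bounds of order $N\log N$ are due to Hayes and Sinclair (2007) for bounded degrees and to Ding and Peres (2011) for two-spin ferromagnets.

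In this paper, we show that at $h=0$ the admissible class has the following three regimes, for every $p\ge2$.

1. **$p\beta<1$:** every admissible tensor mixes in time $\Theta(N\log N)$.
2. **$p\beta>1$:** an explicit nonnegative admissible tensor mixes in time $e^{\Omega(N)}$.
3. **$p\beta=1$:** the same tensor needs time $\Omega(N^{3/2})$.

So for $p\ge 3$ the Curie–Weiss fast phase $(0,\beta_p')$ extends to the whole class on $(0,1/p)$ and no further. The example is elementary: it hides a two-spin model inside products of spins. The main work is to show that no tensor is worse. To our knowledge this was not known for any $p\ge4$, even for the static question of uniqueness.

The constant $\pi/4$ is a real barrier for methods that also apply to complex coefficients of the same size. For the Hamiltonian $\frac1{4N}(\sum_i x_i)^2+h\sum_ix_i$, the zeros of the partition function accumulate at an imaginary $h$ of modulus $\pi/4-1/2$ (Kabluchko, 2022, Remark 2.8). There the norm tends to $\pi/4$. Our proof therefore has to use that the coefficients are real. It does so through an expansion of two independent copies of the model, in which each step costs exactly one factor $\|F\|$.

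## 2. Main Results

We first define the example. Let $N=pn$, and split $[N]$ into a set $V_0$ of size $n$ and sets $V_1,\dots,V_n$ of size $p-1$. Define

$$
J^\star_{i_1\dots i_p}:=\frac1{n\,(p-1)!}\quad\text{if }\{i_1,\dots,i_p\}=\{a\}\cup V_j\text{ for some }a\in V_0,\ j\in[n],
$$

and $J^\star_{i_1\dots i_p}:=0$ otherwise. Each site lies in exactly $n$ of the sets $\{a\}\cup V_j$. Thus $\boldsymbol J^\star$ is symmetric and nonnegative, it vanishes when an index is repeated, and all its row sums equal $1$.

**Theorem 2.1.** *Fix $p\ge2$, $\beta>0$ and $\epsilon\in(0,\frac12)$.*

1. *If $p\beta+\min\{|h|,\frac12\}<1$, then $t_{\rm mix}(\epsilon)=\Theta(N\log N)$ uniformly over admissible tensors. The constants depend only on $p,\beta,h,\epsilon$.*
2. *If $p\beta>1$, there is $h_0=h_0(\beta,p)>0$ such that for $|h|\le h_0$ the tensor $\boldsymbol J^\star$ has $t_{\rm mix}(\epsilon)\ge e^{\Omega(N)}$.*
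3. *If $p\beta=1$ and $h=0$, the tensor $\boldsymbol J^\star$ has $t_{\rm mix}(\epsilon)=\Omega(N^{3/2})$.*

The proof is given in Section 3. Part 1 rests on the next theorem, which has no restriction on the degree. We extend functions multilinearly to $[-1,1]^V$ and write $L(g):=\max_i\|\partial_ig\|_\infty$. The supremum of the modulus of a multilinear function is attained on $\{-1,1\}^V$, and $L(g)\le\|g\|$.

**Theorem 2.2.** *Let $V$ be finite, let $T\subseteq V$, and let $F,g$ be real functions on $\{-1,1\}^V$ with $\|F\|\le K$.*

1. *If $K<1$, then*
$$|\mathrm{Cov}_{\mu_F}(x^T,g)|\le \frac{L(g)}{1-K}.$$
2. *If $K<\frac12$, then for every real linear function $\ell$,*
$$|\mathrm{Cov}_{\mu_{F+\ell}}(x^T,g)|\le \frac{L(g)}{1-2K}.$$

The constant in part 1 is optimal for every $K$. Indeed, for $F=\frac KN\sum_{i<j}x_ix_j$ the susceptibility $\mathrm{Cov}(x_1,\sum_jx_j)$ is well known to converge to $1/(1-K)$. We prove Theorem 2.2 in Section 4.

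The last result concerns interactions of unbounded order. Let $V$ be countable, and let real numbers $J_S$ be given for the finite nonempty sets $S\subseteq V$. A *Gibbs measure* is a law on $\{-1,1\}^V$ whose conditional law on each finite $\Lambda$, given the configuration $\tau$ outside $\Lambda$, is $\mu_{F^\tau}$, where

$$
F^\tau(x):=\sum_{S\cap\Lambda\ne\emptyset}J_S\,x^{S\cap\Lambda}\,\tau^{S\setminus\Lambda}.
$$

**Theorem 2.3.** *Let $K<1$.*

1. *There is $C=C(K)$ with the following property. If $N\ge2$ and $F$ is a real function on $\mathcal C_N$ of degree at most $p$ with $\|F\|\le K$, then the Glauber dynamics for $\mu_F$ satisfies $t_{\rm mix}(\epsilon)\le Cp^CN\log(N/\epsilon)$ for $\epsilon\in(0,\frac12)$. In particular, the mixing time is polynomial in $N$ whatever the degree.*
2. *If $\sup_{i\in V}\sum_{S\ni i}|J_S|\le K$, there is exactly one Gibbs measure.*

Both parts fail for every $K>1$. For the first, use Theorem 2.1(2). For the second, use the Ising ferromagnet with coupling $K/d$ on the $d$-regular tree. It has several Gibbs measures once $(d-1)\tanh(K/d)>1$, which holds for large $d$. Theorem 2.3 is proved in Section 5.

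## 3. Proof of Theorem 2.1

We treat the three regimes in turn. Section 3.1 uses Theorem 2.2, whose proof is independent of this section.

### 3.1. Proof of Theorem 2.1 for $p\beta+\min\{|h|,\frac12\}<1$

Write $\|g\|_{\rm tot}:=\sum_S|\hat g(S)|$. Fixing some coordinates at values $\pm1$ does not increase $\|g\|_{\rm tot}$, nor $\|g\|_j$ for a free coordinate $j$.

Let $\delta\in(0,1]$. Call $F$ *$\delta$-stable* if the following holds for every $U\subseteq[N]$, every configuration $\tau$ outside $U$, and every $G$ on $\{-1,1\}^U$ with $\|G\|\le\delta$: under $\mu_{F(\cdot,\tau)+G}$,

$$
|\mathrm{Cov}(x^T,g)|\le L(g)/\delta\qquad\text{for all }T\subseteq U\text{ and all }g.
$$

Theorem 2.2 gives two sufficient conditions.

- If $\|F\|\le K<1$, then $F$ is $\delta$-stable with $\delta=(1-K)/2$.
- If $F=F_0+\ell$ with $\ell$ linear and $\|F_0\|\le K<\frac12$, then $F$ is $\delta$-stable with $\delta=(1-2K)/3$.

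Under the present hypothesis, either $p\beta+|h|<1$ or $p\beta<\frac12$. So it suffices to treat a $\delta$-stable $F$ of degree at most $p$ with $\|F\|\le B$, where $\delta$ and $B>0$ do not depend on $N$. Put $\mu:=\mu_F$. Since $|\partial_iF|\le B$, each spin has variance at least $\cosh^{-2}B$ under any conditioning on other spins.

The upper bound follows from approximate tensorization of entropy. The argument combines the random blocks of Chen, Liu and Vigoda (2021) with a two-point estimate in the spirit of Lu and Yau (1993) and Caputo, Menz and Tetali (2015). Related degree-free criteria appear in the preprints arXiv:2612.46366 and arXiv:2612.48223. We claim no novelty for implications of this type, and include a proof to obtain the dependence on $p$. Below, $D(\cdot\|\cdot)$ denotes relative entropy.

**Lemma 3.1.** *Let $\pi$ be the conditional law of $x_U$ under $\mu$, given the spins outside $U$. Let $g_1,\dots,g_m$ be functions on $\{-1,1\}^U$ with $\|g_a\|_{\rm tot}\le M$ for all $a$ and $\sum_a\|g_a\|_j\le R$ for all $j\in U$, where $M,R>0$. Then every probability measure $\nu$ on $\{-1,1\}^U$ satisfies*

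$$
\sum_a\big(\nu(g_a)-\pi(g_a)\big)^2\le\frac{3MR}{\delta}\,D(\nu\|\pi).
$$

*Proof.* Put $b_a:=\nu(g_a)-\pi(g_a)$ and $G:=\sum_ab_ag_a$. Since $|b_a|\le2M$, we have $\|G\|\le2MR$. Let $s_0:=\delta/(2MR)$.

For $0\le s\le s_0$, stability applies to $\pi_s\propto e^{sG}\pi$. Expanding $g_a$ in monomials, we get for any signs $\sigma_c$

$$
\Big|\mathrm{Cov}_{\pi_s}\Big(g_a,\sum_c\sigma_cg_c\Big)\Big|\le MR/\delta .
$$

So the covariance matrix of $(g_a)$ has absolute row sums at most $MR/\delta$, and $\mathrm{Var}_{\pi_s}(G)\le MR|b|^2/\delta$, where $|b|$ is the Euclidean norm. Integrating twice in $s$ gives $\log\pi(e^{s_0(G-\pi(G))})\le s_0|b|^2/4$. The variational formula for relative entropy now yields

$$
s_0|b|^2=s_0\big(\nu(G)-\pi(G)\big)\le D(\nu\|\pi)+s_0|b|^2/4 .
$$

Rearranging proves the lemma. $\square$

For $f>0$ and $U\subseteq[N]$, let $f_U$ be the conditional expectation of $f$ given the spins outside $U$. Define

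$$
\mathcal E(U):=\mu\big(f\log(f/f_U)\big),\qquad \mathcal D:=\sum_i\mathcal E(\{i\}).
$$

Then $\mathcal E(\emptyset)=0$, and $\mathcal E([N])$ is the entropy $\mathrm{Ent}_\mu f$.

**Lemma 3.2.** *There is $C=C(B)$ such that $\mathrm{Ent}_\mu f\le\kappa\,\mathcal D$ for all $f>0$, where $\kappa:=(2p/\delta)^{C/\delta}$.*

*Proof.* For $i\notin U$, put

$$
\Delta_i(U):=\mathcal E(U\cup\{i\})-\mathcal E(U)=\mu\big(f_U\log(f_U/f_{U\cup\{i\}})\big).
$$

This is the average, over the spins outside $U\cup\{i\}$, of the entropy of the two-valued function $x_i\mapsto f_U$. We claim that for some $C_1=C_1(B)$ and all $U$,

$$
\sum_{i\in U}\Delta_i(U\setminus\{i\})\le\frac{C_1}{\delta}\,\mathcal E(U),\tag{3.1}
$$

$$
\sum_{i\notin U}\Delta_i(U)\le C_1\Big(\mathcal D+\frac p\delta\,\mathcal E(U)\Big).\tag{3.2}
$$

For both bounds, fix the spins outside $U$. Let $\pi$ be the conditional law of $x_U$, and let $\nu:=f\pi/f_U$. The average of $f_UD(\nu\|\pi)$ over the fixed spins is $\mathcal E(U)$.

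*Proof of (3.1).* For $i\in U$, the function $f_{U\setminus\{i\}}$ is affine in $x_i$ and has $\pi$-mean $f_U$. By Lemma A.1, its entropy is at most

$$
\frac{\mathrm{Var}_\pi(f_{U\setminus\{i\}})}{f_U}=f_U\,\frac{(\nu(x_i)-\pi(x_i))^2}{\mathrm{Var}_\pi(x_i)}\le\cosh^2(B)\,f_U\,\big(\nu(x_i)-\pi(x_i)\big)^2 .
$$

Sum over $i\in U$, apply Lemma 3.1 with $M=R=1$, and average.

*Proof of (3.2).* Let $x^{(i)}$ be $x$ with spin $i$ flipped, and write $f^{(i)}(x):=f(x^{(i)})$. By Lemma A.1, for $i\notin U$,

$$
\Delta_i(U)\le\mu\Big[\Big(\sqrt{f_U(x^{(i)})}-\sqrt{f_U(x)}\Big)^2\Big].\tag{3.3}
$$

Let

$$
w_i(x):=\frac{\mu(x^{(i)})}{\mu(x)}=\exp\Big(-2\sum_{S\ni i}\hat F(S)x^S\Big)\in[e^{-2B},e^{2B}].
$$

Then $f_U(x^{(i)})=\pi(w_if^{(i)})/\pi(w_i)$. We compare this with $a_i:=\pi(w_if)/\pi(w_i)=f_U\,\nu(w_i)/\pi(w_i)$. The triangle inequality in $L^2(w_i\pi)$ gives

$$
\Big(\sqrt{f_U(x^{(i)})}-\sqrt{a_i}\Big)^2\le e^{4B}\,\pi\Big[\Big(\sqrt{f^{(i)}}-\sqrt f\Big)^2\Big].
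$$

By Lemma A.1, the average of the right side is at most $4e^{4B}\cosh^2(B)\,\mathcal E(\{i\})$. Also,

$$
\big(\sqrt{a_i}-\sqrt{f_U}\big)^2\le\frac{(a_i-f_U)^2}{f_U}\le e^{4B}f_U\big(\nu(w_i)-\pi(w_i)\big)^2 .
$$

By Lemma A.2, $\|w_i\|_{\rm tot}\le e^{2B}$ and

$$
\sum_i\|w_i\|_j\le2e^{2B}\sum_{S\ni j}|S|\,|\hat F(S)|\le2pBe^{2B}.
$$

Lemma 3.1 therefore bounds $\sum_{i\notin U}(\nu(w_i)-\pi(w_i))^2$ by $6pBe^{4B}D(\nu\|\pi)/\delta$. Substituting these estimates in (3.3) and using $(a+b)^2\le2a^2+2b^2$ proves (3.2).

*Conclusion.* Let $U$ contain each site independently with probability $\theta$, and put $\Phi(\theta):=\mathbb E\,\mathcal E(U)$. Since $U\setminus\{i\}$ is independent of the event $\{i\in U\}$,

$$
\Phi'(\theta)=\sum_i\mathbb E\,\Delta_i(U\setminus\{i\})=\frac1\theta\,\mathbb E\sum_{i\in U}\Delta_i(U\setminus\{i\})=\frac1{1-\theta}\,\mathbb E\sum_{i\notin U}\Delta_i(U).
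$$

Let $\theta_0:=\delta/(2p)\le\frac12$. On $[0,\theta_0]$, (3.2) gives $\Phi'\le2C_1(\mathcal D+p\Phi/\delta)$. Since $\Phi(0)=0$, Grönwall's inequality yields $\Phi(\theta_0)\le C_1e^{C_1}\mathcal D$. On $[\theta_0,1]$, (3.1) gives $\Phi'\le C_1\Phi/(\delta\theta)$. Hence

$$
\mathrm{Ent}_\mu f=\Phi(1)\le(2p/\delta)^{C_1/\delta}\,C_1e^{C_1}\,\mathcal D,
$$

which proves the lemma. $\square$

**The upper bound.** The transition operator is $Pf=\frac1N\sum_if_{\{i\}}$. By convexity and Lemma 3.2,

$$
\mathrm{Ent}_\mu(Pf)\le\mathrm{Ent}_\mu f-\frac{\mathcal D}N\le\Big(1-\frac1{\kappa N}\Big)\mathrm{Ent}_\mu f .
$$

This extends to $f\ge0$ by continuity. By reversibility, $P$ also evolves densities with respect to $\mu$. Since $\mu(x)\ge(1+e^{2B})^{-N}$ for all $x$, Pinsker's inequality gives

$$
t_{\rm mix}(\epsilon)\le\Big\lceil\kappa N\log\frac{N\log(1+e^{2B})}{2\epsilon^2}\Big\rceil.\tag{3.4}
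$$

**The lower bound.** We use a distinguishing statistic, in the manner of Wilson (2004). Put

$$
\varphi_i(x):=x_i-\mu(x_i),\qquad g_x(y):=\sum_i\varphi_i(x)\varphi_i(y).
$$

Then $L(g_x)\le2$ and $\mu(g_x)=0$, and stability gives $\mathrm{Var}_\mu(g_x)\le4N/\delta$.

The operator $P$ is an average of $N$ orthogonal projections in $L^2(\mu)$, of which $N-1$ fix $\varphi_i$. So $P$ is positive semidefinite and $\langle\varphi_i,P\varphi_i\rangle\ge(1-\frac1N)\langle\varphi_i,\varphi_i\rangle$. Jensen's inequality for the spectral measure gives

$$
\sum_x\mu(x)\,P^tg_x(x)=\sum_i\langle\varphi_i,P^t\varphi_i\rangle\ge N\Big(1-\frac1N\Big)^t\cosh^{-2}B .
$$

Choose $x$ for which $P^tg_x(x)$ is at least the right side.

Flipping spin $j$ changes the update probability at a site $i\ne j$ by at most $\sum_{S\ni i,j}|\hat F(S)|$, and these quantities sum over $i$ to at most $pB$. Coupling one step from two neighbouring configurations therefore gives $L(Pg)\le(1+pB/N)L(g)$ for every $g$. One step changes at most one spin, so each increment of the martingale $s\mapsto P^{t-s}g_x(X^s)$ has variance at most $16e^{2pBt/N}$. Hence $\mathrm{Var}_x\,g_x(X^t)\le16\,t\,e^{2pBt/N}$.

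Take $t=\lfloor cN\log N\rfloor$ with $c:=1/(4+4pB)$. The means of $g_x$ under the two laws differ by $\Omega(N^{1-c})$, and both variances are $O(N^{1+2pBc}\log N)$. The ratio of the squared difference to either variance is $\Omega(N^{1/2}/\log N)$. By Chebyshev's inequality, the total variation distance at time $t$ tends to $1$. This completes the proof of part 1.

### 3.2. Proof of Theorem 2.1 for $p\beta>1$

Let $K:=p\beta$ and $M:=\sum_{a\in V_0}x_a$, and write $\mathbb P_h$ for the model with tensor $\boldsymbol J^\star$. At $h=0$ its Hamiltonian is $\frac KnM\sum_{j=1}^nx^{V_j}$. Summing over the spins outside $V_0$ shows that, for $k\equiv n\pmod 2$,

$$
\mathbb P_0(M=k)\ \propto\ w(k):=2^{-n}\binom n{(n+k)/2}\cosh^n(Kk/n).\tag{3.5}
$$

Define

$$
I(s):=\tfrac12\{(1+s)\log(1+s)+(1-s)\log(1-s)\},\qquad\psi(s):=\log\cosh(Ks)-I(s).
$$

The standard binomial estimate gives $w(k)\ge e^{n\psi(k/n)}/(n+1)$. Since $\psi(s)=\frac12(K^2-1)s^2+O(s^4)$ and $K>1$, the maximum $\psi_*$ of $\psi$ on $[-1,1]$ is positive. On the other hand, $w(k)=O(1)$ for $|k|\le2$. Therefore

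$$
\mathbb P_0(|M|\le2)\le e^{-\psi_*n+o(n)},\qquad\mathbb P_0(M>0)=\mathbb P_0(M<0)\to\tfrac12 .
$$

The ratio $\mathbb P_h(x)/\mathbb P_0(x)$ lies between $e^{-2|h|N}$ and $e^{2|h|N}$. Let $A$ be one of the events $\{M>0\}$, $\{M<0\}$ with $\mathbb P_h(A)\le\frac12$. For $|h|\le h_0:=\psi_*/(8p)$ and large $n$,

$$
q:=\frac{\mathbb P_h(|M|\le2)}{\mathbb P_h(A)}\le3e^{4|h|N-\psi_*n+o(n)}\le e^{-\psi_*n/2+o(n)} .
$$

The chain can leave $A$ only from $\{|M|\le2\}$. If it starts from $\mathbb P_h(\cdot\mid A)$, its law at every time is at most $\mathbb P_h/\mathbb P_h(A)$. So it leaves $A$ within $t$ steps with probability at most $tq$, and its distance from equilibrium at time $t$ is at least $\frac12-tq$. Hence $t_{\rm mix}(\epsilon)\ge(\frac12-\epsilon)/q=e^{\Omega(N)}$.

### 3.3. Proof of Theorem 2.1 for $p\beta=1$

Now $K=1$ in (3.5), and $\psi(s)=O(s^4)$. By Stirling's formula, $w(k)$ is of order $n^{-1/2}$ uniformly over $|k|\le n^{3/4}$ with $k\equiv n\pmod 2$. Thus

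$$
\mathbb P_0\big(|M|\le\tfrac12n^{3/4}\big)\le C\,\mathbb P_0\big(\tfrac12n^{3/4}<|M|\le n^{3/4}\big)
$$

for a constant $C$. It follows that $\mathbb P_0(|M|>\frac12n^{3/4})\ge1/(1+C)$. As $M$ is symmetric, $\mathrm{Var}(M)=\Omega(n^{3/2})$.

One step changes $M$ by at most $2$, so the Dirichlet form of $M$ is at most $2$. The relaxation time $t_{\rm rel}$ is therefore $\Omega(n^{3/2})$. For reversible chains, $t_{\rm mix}(\epsilon)\ge(t_{\rm rel}-1)\log\frac1{2\epsilon}$ (Levin and Peres, 2017, Section 12.2). This completes the proof of Theorem 2.1. $\square$

## 4. Proof of Theorem 2.2

We use duplicate variables, as in Ginibre (1970), and repeated integration by parts that modifies the single-site measures, as in Brydges, Fröhlich and Spencer (1982). The resulting walk moves on subsets of $V$ by symmetric differences, as in Holley and Stroock (1976).

Duplication doubles the couplings, so a direct estimate costs $2K$ per step. The new point is that each step also gains a factor $\frac12$. A step at a new site gains it from a parity constraint, and a step at a site already visited gains it from the single-site measure.

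### 4.1. Two elementary lemmas

Let $\rho$ and $\lambda$ be the uniform probability measures on $\{-1,1\}$ and $[-1,1]$, respectively. For a finite even measure $\nu$ on $[-1,1]$, let $\nu^*$ be the even measure on $[-1,1]$ with Lebesgue density

$$
u\mapsto\int_{(|u|,1]}v\,\nu(dv).
$$

Up to normalization, this is the zero-bias transform of Goldstein and Reinert (1997).

**Lemma 4.1.** *For continuously differentiable $\phi$,*

$$
\int u\,\phi(u)\,\nu(du)=\int\phi'(u)\,\nu^*(du).
$$

*Moreover, $\rho^*=\lambda$, and $\nu\le c\lambda$ implies $\nu^*\le\frac c2\lambda$.*

*Proof.* By evenness, the left side equals $\int_{(0,1]}v\int_{-v}^v\phi'(u)\,du\,\nu(dv)$. The identity follows from Fubini's theorem. The density of $\rho^*$ is $\frac12$. If $\nu\le c\lambda$, the density of $\nu^*$ is at most $c(1-u^2)/4\le c/4$. $\square$

The next lemma is where the reality of the coefficients enters.

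**Lemma 4.2.** *If $G$ and $\tilde G$ are real multilinear functions of the variables in a finite set $U$, then*

$$
\int e^{G+\tilde G}\,d\lambda^{U}\le\int e^{G}\,d\rho^{U}\int e^{\tilde G}\,d\rho^{U}.
$$

*Proof.* For one variable, the claim reads

$$
\frac{\sinh(a+b)}{a+b}\le\cosh a\,\cosh b\qquad(a,b\in\mathbb R),
$$

with the left side equal to $1$ when $a+b=0$. This is the inequality $|\tanh a+\tanh b|\le|a+b|$, which holds because $\tanh$ is odd and $1$-Lipschitz.

In general, apply this in the first variable, with the other variables $u'$ fixed. The integral is then at most

$$
\frac14\sum_{s,\tilde s=\pm1}\int e^{G(s,u')+\tilde G(\tilde s,u')}\,d\lambda(u').
$$

Each term has the original form with one variable fewer, so the lemma follows by induction. $\square$

### 4.2. The expansion

We may assume $T\ne\emptyset$. Fix a linear order on $V$. A *path* of length $k\ge0$ is a sequence $\gamma=(S_1,\dots,S_k)$ of subsets of $V$ for which the sets

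$$
T_0:=T,\qquad T_l:=T_{l-1}\triangle S_l
$$

are all nonempty, and $i_{l-1}\in S_l$ for $1\le l\le k$. Here the *pivots* $i_l\in T_l$ are defined recursively, for $0\le l\le k$, as follows.

- If $T_l$ meets $\{i_0,\dots,i_{l-1}\}$, then $i_l$ is the least element of the intersection, and the index $l$ is called *old*.
- Otherwise $i_l$ is the least element of $T_l$, and $l$ is called *new*.

Write $|\gamma|:=k$, $i(\gamma):=i_k$, $U(\gamma):=\{i_0,\dots,i_k\}$ and $m_\gamma(u):=u^{T_k\setminus\{i_k\}}$. The number of new indices is $r(\gamma):=|U(\gamma)|$.

For a function $G$, put $\hat G(\gamma):=\prod_{l=1}^k\hat G(S_l)$. Each $S_l$ contains a site determined by the preceding sets, so

$$
\sum_{|\gamma|=k}|\hat G(\gamma)|\le\|G\|^k.\tag{4.1}
$$

To each path we attach a product $\nu_\gamma$ of even measures on $[-1,1]$. For the empty path, start with $\rho^V$ and apply $*$ to the factor at $i_0$. For $k\ge1$, start with the measure of $(S_1,\dots,S_{k-1})$, multiply it by

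$$
\prod_{j\in(T_{k-1}\cap S_k)\setminus\{i_{k-1}\}}u_j^2,
$$

and then apply $*$ to the factor at $i_k$.

Multiplication by $u_j^2$ leaves $\rho$ unchanged and does not increase any measure on $[-1,1]$. By Lemma 4.1, a new index turns a factor $\rho$ into $\lambda$, and an old index turns a factor bounded by $c\lambda$ into one bounded by $\frac c2\lambda$. There are $k+1-r(\gamma)$ old indices, so

$$
\nu_\gamma\le2^{-(k+1-r(\gamma))}\;\lambda^{U(\gamma)}\otimes\rho^{V\setminus U(\gamma)}.\tag{4.2}
$$

**Lemma 4.3.** *Let $G$ be multilinear. Suppose that some $z\in\{-1,1\}^V$ satisfies $z^T=-1$, and $z^S=1$ whenever $\hat G(S)\ne0$. Then for every multilinear $g$ and every $n\ge0$,*

$$
\int u^Tg\,e^G\,d\rho^V=\sum_{|\gamma|\le n}\hat G(\gamma)\int m_\gamma\,(\partial_{i(\gamma)}g)\,e^G\,d\nu_\gamma+\sum_{|\gamma|=n}\hat G(\gamma)\int m_\gamma\,g\,(\partial_{i(\gamma)}G)\,e^G\,d\nu_\gamma .
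$$

*Proof.* The case $n=0$ is Lemma 4.1 in the variable $u_{i_0}$, applied to $ge^G$. For the inductive step, consider a term of the last sum. We have $\partial_{i_n}G=\sum_{S\ni i_n}\hat G(S)u^{S\setminus\{i_n\}}$, and for $S\ni i_n$,

$$
m_\gamma(u)\,u^{S\setminus\{i_n\}}=u^{T_n\triangle S}\prod_{j\in(T_n\cap S)\setminus\{i_n\}}u_j^2 .
$$

If $\hat G(\gamma)\hat G(S)\ne0$, then $z^{T_n\triangle S}=-1$. So $T_n\triangle S$ is nonempty and $(\gamma,S)$ is a path. Absorb the squares into the measure, and apply Lemma 4.1 to $ge^G$ in the variable $u_{i_{n+1}}$. This produces the two terms indexed by $(\gamma,S)$ in the formula for $n+1$. $\square$

### 4.3. Proof of part 1

Let $Z:=\int e^Fd\rho^V$. For $z\in\{-1,1\}^V$, let $zu$ denote the coordinatewise product, and put $F_z(u):=F(u)+F(zu)$. Its coefficients are

$$
\hat F_z(S)=2\hat F(S)\,\mathbf 1\{z^S=1\}.
$$

Substituting $y=zx$, we obtain

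$$
\begin{aligned}
Z^2\,\mathrm{Cov}_{\mu_F}(x^T,g)&=\iint(x^T-y^T)\,g(x)\,e^{F(x)+F(y)}\,d\rho^V(x)\,d\rho^V(y)\\
&=2\int_{\{z^T=-1\}}\Big(\int x^Tg\,e^{F_z}\,d\rho^V\Big)\,d\rho^V(z).
\end{aligned}\tag{4.3}
$$

Lemma 4.3 applies to the inner integral, with $G=F_z$. For a path of length $k$ and $z^T=-1$,

$$
\hat F_z(\gamma)=2^k\hat F(\gamma)\,\mathbf 1\{z\in A_\gamma\},\qquad A_\gamma:=\{z:\ z^{T_l}=-1\text{ for }0\le l\le k\}.\tag{4.4}
$$

The following estimate cancels the powers of $2$ in (4.3) and (4.4).

**Lemma 4.4.** *For every path $\gamma$ of length $k$,*

$$
\int_{A_\gamma}\Big(\int e^{F_z}\,d\nu_\gamma\Big)\,d\rho^V(z)\le2^{-(k+1)}Z^2 .
$$

*Proof.* Write $U:=U(\gamma)$, and let $l_1<\dots<l_r$ be the new indices, so that $U=\{i_{l_1},\dots,i_{l_r}\}$. By the pivot rule, $T_{l_a}$ contains $i_{l_a}$ and none of $i_{l_1},\dots,i_{l_{a-1}}$.

Fix $z$ outside $U$. The equations $z^{T_{l_a}}=-1$, taken in the order $a=r,r-1,\dots,1$, determine $z_{i_{l_r}},\dots,z_{i_{l_1}}$ one after another. Hence at most one value of $z_U$ gives $z\in A_\gamma$, and that value has $\rho^U$-measure $2^{-r}$.

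For $x\in\{-1,1\}^{V\setminus U}$, put $Z(x):=\int e^{F(u,x)}\,d\rho^U(u)$. By Lemma 4.2 and the invariance of $\rho^U$ under sign changes,

$$
\int e^{F_z(u,x)}\,d\lambda^U(u)\le Z(x)\,Z(z_{V\setminus U}\,x).
$$

The right side does not depend on $z_U$, and its average over $x$ and $z_{V\setminus U}$ is $Z^2$. Together with (4.2), this bounds the integral in the lemma by $2^{-(k+1-r)}\,2^{-r}Z^2$. $\square$

Insert Lemma 4.3 into (4.3), and use $|m_\gamma|\le1$, $|\partial_iF_z|\le2K$, (4.1), (4.4) and Lemma 4.4. This gives

$$
|\mathrm{Cov}_{\mu_F}(x^T,g)|\le\sum_{|\gamma|\le n}|\hat F(\gamma)|\,\|\partial_{i(\gamma)}g\|_\infty+2K^{n+1}\|g\|_\infty .
$$

Since $K<1$, we may let $n\to\infty$ to get

$$
|\mathrm{Cov}_{\mu_F}(x^T,g)|\le\sum_\gamma|\hat F(\gamma)|\,\|\partial_{i(\gamma)}g\|_\infty .\tag{4.5}
$$

By (4.1), the right side is at most $L(g)\sum_{k\ge0}K^k$. This proves part 1.

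### 4.4. Proof of part 2

Let $x,y$ be independent with law $\mu:=\mu_{F+\ell}$, and put $z:=xy$. As in (4.3),

$$
\mathrm{Cov}_\mu(x^T,g)=2\,\mathbb E\big[\mathbf 1\{z^T=-1\}\,x^Tg(x)\big].
$$

Condition on a value of $z$ with $z^T=-1$, and on the spins of $x$ outside $W:=\{i:z_i=-1\}$. The fields on $W$ cancel in $\ell(x)+\ell(zx)$. So the conditional law of $x_W$ is $\mu_G$, where $G$ is $F_z$ with the spins outside $W$ fixed.

We have $\|G\|\le2K$. The coefficients of $G$ are supported on sets of even size, while $|T\cap W|$ is odd. Thus Lemma 4.3 applies on $W$ to the set $T\cap W$, using the vector with all entries $-1$. By (4.2) and Lemma 4.2 with $\tilde G=0$, every path satisfies $\int e^Gd\nu_\gamma\le\int e^Gd\rho^W$. Since $2K<1$, the remainder tends to zero, and (4.1) gives

$$
\big|\mu_G(x^{T\cap W}g)\big|\le\frac{L(g)}{1-2K}.
$$

Finally, $2\,\mathbb P(z^T=-1)=1-\mu(x^T)^2\le1$. This completes the proof of Theorem 2.2. $\square$

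## 5. Proof of Theorem 2.3

Part 1 is (3.4) with $B=1$ and $\delta=(1-K)/2$.

For part 2, existence is the usual compactness argument, so we prove uniqueness. Fix a finite nonempty $T$, an integer $n\ge1$ and $\eta>0$. Choose finite sets $T=\Lambda_0\subseteq\Lambda_1\subseteq\dots\subseteq\Lambda_{n+1}=:\Lambda$ such that

$$
\sum_{S\ni i,\ S\not\subseteq\Lambda_{l+1}}|J_S|\le\eta\qquad(i\in\Lambda_l,\ 0\le l\le n).\tag{5.1}
$$

For two configurations $\sigma,\tau$ outside $\Lambda$, put $g:=F^\tau-F^\sigma$ and $H_t:=F^\sigma+tg$ for $0\le t\le1$. Then $\|H_t\|\le K$, and

$$
\frac d{dt}\,\mu_{H_t}(x^T)=\mathrm{Cov}_{\mu_{H_t}}(x^T,g).
$$

We have $\|\partial_ig\|_\infty\le2K$ for all $i\in\Lambda$, and $\|\partial_ig\|_\infty\le2\eta$ for $i\in\Lambda_n$. The bound (5.1) also holds with $\hat H_t(S)$ in place of $J_S$. Apply (4.5) to $H_t$, and split the paths into three groups.

- Paths of length $k\le n$ with $S_l\subseteq\Lambda_l$ for all $l$ have their last pivot in $\Lambda_n$. They contribute at most $2\eta/(1-K)$.
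- Every other path of length $k\le n$ has a first index $l$ with $S_l\not\subseteq\Lambda_l$, and then $i_{l-1}\in\Lambda_{l-1}$. For each $k$, these paths have total weight at most $k\eta K^{k-1}$. They contribute at most $2K\eta/(1-K)^2$ in all.
- Paths of length greater than $n$ contribute at most $2K^{n+2}/(1-K)$.

Integrating over $t$, we find

$$
\big|\mu_{F^\tau}(x^T)-\mu_{F^\sigma}(x^T)\big|\le\frac{2\eta}{(1-K)^2}+\frac{2K^{n+2}}{1-K},
$$

uniformly in $\sigma$ and $\tau$. Averaging over boundary conditions, the same bound holds for the difference between the expectations of $x^T$ under any two Gibbs measures. Since $\eta$ and $n$ are arbitrary, these expectations agree for all finite $T$, so the two measures coincide. $\square$

## 6. Discussion

At zero field, the worst admissible tensor of any order $p$ loses fast mixing exactly where a hidden two-spin model does, at $p\beta=1$. For $p\ge3$, the longer fast phase of the $p$-spin Curie–Weiss model therefore depends on how its interaction is spread. It does not follow from positivity and equal row sums.

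For even $p$, the obstruction is not specific to the Glauber dynamics. Sly and Sun (2014) proved that if $d\ge3$ and $(d-1)\tanh a>1$, then the partition function of the zero-field Ising model with coupling $-a$ on $d$-regular graphs has no FPRAS unless $\mathrm{NP}=\mathrm{RP}$. Given $p\beta>1$, take $d$ large and $a=p\beta/d$, and replace each spin by the product of $p/2$ new spins. The result is a model (1.1) with an admissible, nonpositive tensor, and its partition function differs from the original one by a known power of $2$. So it is equally hard to approximate.

Several questions remain open. First, our threshold is sharp only at $h=0$. The supremum of those $\beta_0$ for which all admissible tensors mix fast at every $\beta<\beta_0$ and every $h$ lies in $[\frac1{2p},\frac1p]$, by Theorem 2.1. We expect the value $1/p$, in line with the theorem of Barvinok and Barvinok (2021) for $p\le3$. Their question about complex zeros in higher degree is also not settled here.

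Second, at $p\beta=1$ we have only a lower bound, and it is natural to ask whether $N^{3/2}$ is the worst order there. Finally, the factor $p^C$ in Theorem 2.3(1) comes only from (3.2), and we do not know whether it is needed.

## Appendix A. Technical Results

This appendix contains two standard facts used in Section 3.1.

**Lemma A.1.** *Let $a$ take the positive values $a_+,a_-$ with probabilities $q_+,q_->0$, where $q_++q_-=1$. Put $\bar a:=\mathbb Ea$ and $\mathrm{Ent}(a):=\mathbb E[a\log(a/\bar a)]$. Then*

$$
q_+q_-\big(\sqrt{a_+}-\sqrt{a_-}\big)^2\le\mathrm{Ent}(a)\le\frac{\mathrm{Var}(a)}{\bar a}\le\big(\sqrt{a_+}-\sqrt{a_-}\big)^2 .
$$

*Proof.* The inequality $\log y\ge1-1/y$, at $y=\sqrt{a/\bar a}$, gives

$$
\mathrm{Ent}(a)\ge2\big(\bar a-\sqrt{\bar a}\,\mathbb E\sqrt a\big)\ge\bar a-(\mathbb E\sqrt a)^2,
$$

which is the first bound. The second follows from $\log y\le y-1$. For the third, use $\mathrm{Var}(a)=q_+q_-(a_+-a_-)^2$ and the Cauchy–Schwarz inequality $(\sqrt{a_+}+\sqrt{a_-})^2\le\bar a/(q_+q_-)$. $\square$

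**Lemma A.2.** *For every function $\phi$ on $\{-1,1\}^V$ and every $j\in V$,*

$$
\|e^\phi\|_{\rm tot}\le e^{\|\phi\|_{\rm tot}},\qquad\|e^\phi\|_j\le\|\phi\|_j\,e^{\|\phi\|_{\rm tot}} .
$$

*Proof.* On $\{-1,1\}^V$ we have $x^Sx^{S'}=x^{S\triangle S'}$, and $j\in S\triangle S'$ implies $j\in S$ or $j\in S'$. Hence

$$
\|\phi\chi\|_{\rm tot}\le\|\phi\|_{\rm tot}\|\chi\|_{\rm tot},\qquad\|\phi\chi\|_j\le\|\phi\|_j\|\chi\|_{\rm tot}+\|\phi\|_{\rm tot}\|\chi\|_j .
$$

Apply these bounds to each term of the exponential series. $\square$
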